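# Planned Versus Actual On-Time Delivery: Sharp Bounds When Rates Are Estimated from Signed Parcels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cainiao's consolidation system (Chen et al. 2024) estimates on-time delivery (OTD) rates from recently signed parcels and passes them to an online algorithm with sublinear optimality gap and constraint violation. We determine how far this guarantee extends to the rate that consumers actually receive. Our model has i.i.d. single-parcel consumers, fixed delivery time distributions, a large daily volume, and a horizon subexponential in that volume. Let $W$ be the sampling window, $D$ the longest delivery time, and $l$ the deadline, with $2\le l<D\le W$. Each consumer has at most $K\ge2$ shipping methods. (1) The worst-case excess of the planned rate over the actual rate has order $\lambda\log(1+1/\lambda)$, where $\lambda=(K-1)(D-1)/W$, with sharp constant $1/4$ as $\lambda\to0$. (2) The excess can approach 100 percentage points if and only if $(K-2)D\ge W-1$. The lower bounds use a chosen initial shipping history and hold for every optimizer that avoids dominated choices. (3) With a 30-day window, a 10-day deadline, and five methods per consumer, the published algorithm with a small step size can meet its bounds for an attainable 99% target while at most 1% of parcels arrive on time.

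**Keywords:** cross-border logistics • online optimization • right truncation • lower bounds

## Introduction

Chen et al. (2024) describe the system with which Cainiao consolidates cross-border parcels and selects their shipping methods. Its statistical module periodically builds delivery time histograms from the parcels signed in the preceding 30 days. Its optimization module uses the resulting rates to maximize gain subject to an OTD target. Their Theorem A.2 bounds the expected optimality gap and constraint violation by $O(\sqrt{\bar dN})$, where $N$ is the number of consumers and $\bar d$ is the average delay before a decision is fixed.

That theorem treats the rates as given i.i.d. coefficients, so it concerns the *planned* OTD rate. One would like to extend it to the *actual* rate. With millions of parcels, steady demand, and carriers whose performance never changes, the extension looks routine.

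However, the optimizer determines which parcels enter the histograms. When it moves traffic to a method, the fast parcels are signed first, and the method looks better than it is. When it withdraws traffic, the slow parcels leave the sample last, and the method looks worse. These errors do not cancel, because the optimistic estimate is the one applied to the traffic.

Table 1 gives a hypothetical example with a 30-day window and a 10-day deadline. Methods A, B, and C deliver in either 7 or 17 days. Their true OTD rates are all close to 0.50, with A slightly worse than B and B slightly worse than C. About half of the consumers can use A or B, and about half can use B or C. Gains are equal, and a small fixed stream of parcels keeps every sample nonempty. Before day 1 the two types have steadily used A and C, so the initial estimates are correct. From day 1, each consumer receives the available method with the higher estimate.

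**Table 1.** A Cycle That Starts from Correct Estimates

| Days | Estimate of B | Type 1 uses | Type 2 uses |
|---|---|---|---|
| 1–7 | Correct | B | C |
| 8–53 | Too high | B | B |
| 54–60 | Correct | B | C |
| 61–106 | Too low | A | C |

The cycle repeats from day 107. Its planned OTD rate exceeds 0.66, although its actual rate is about 0.50 (Section A.5). A larger parcel volume does not reduce the difference.

Our contributions are as follows:

- On the methodological side, we determine the worst-case difference within absolute constant factors, obtain its sharp constant for long windows, and find the exact threshold at which it can approach one. The upper bounds allow the optimizer to manipulate volumes deliberately. The lower bounds need only i.i.d. consumers, a suitable initial history, and an optimizer that prefers the higher estimate when gains are equal.
- On the application side, we show that the guarantee of Chen et al. cannot be extended to actual deliveries under their sampling rule. Raising the target, which they suggest as a correction for small shortfalls, does not repair the worst case. Sampling by creation date does.

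These results do not contradict Theorem A.2, because the feedback makes the estimated coefficients non-i.i.d. They are worst-case statements about the published design and make no claim about Cainiao's operating performance.

The *Related Literature* section discusses earlier work. The *Solution Approach* section gives the model and the main ideas, and the *Results* section states the theorems. Appendix A, which follows the *Conclusion*, contains the proofs.

## Related Literature

Two streams of research bear on our question.

### Online Linear Programming

The algorithm of Chen et al. (2024) adapts the dual descent methods of Li et al. (2023) and Balseiro et al. (2020) to delayed updates. Under additional assumptions, recent first-order methods attain logarithmic regret (Lyu 2026) or constant regret (Li and Zhang 2026). These analyses take the constraint coefficients as observed. Aggarwal (2026) proves lower bounds on hard violation when constraint values are noisy. Lancewicki et al. (2021) study bandits in which the delay depends on the reward, which biases the observed rewards.

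Our problem differs in two respects. (1) The error does not vanish with the sample size. This separates it from observation noise and from the optimizer's curse (Smith and Winkler 2006). (2) The estimator forgets, so the optimizer can recreate the same bias repeatedly.

### Biased Estimates and Feedback

Sampling completed durations causes right truncation (Kalbfleisch and Lawless 1989). It is well known in epidemiology that durations sampled by their end date look short during growth and long during decline, and that grouping by start date removes this effect (Britton and Scalia Tomba 2019, Park et al. 2021). Formula (1) below is a version of this known identity.

Harmful feedback between estimates and decisions appears in the spiral-down effect in revenue management (Cooper et al. 2006). It also appears in routing with stale congestion information (Mitzenmacher 2000, Pender et al. 2017).

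Our setting differs in two ways. (1) Total demand is constant, so the optimizer creates all growth and decline. (2) There is no congestion or change in consumer behavior, and decisions never alter a delivery time distribution. We know of no earlier worst-case bound for this feedback.

We borrow two ideas from other fields. Our clock is a wave on a ring, as in models of excitable media (Greenberg and Hastings 1978). Our threshold proof uses a simple case of Motzkin's problem on integer sets with missing differences (Cantor and Gordon 1973).

## Solution Approach

### Closed-Loop Model

Fix integers $2\le l<D\le W$ and $K\ge2$, with time measured in days. An *instance* has three components:

- A finite set of methods, which play the role of the parcel classes in Chen et al. Method $k$ takes $j\in\{1,\dots,D\}$ days with probability $p_{kj}$. Its true OTD rate is $r_k=\sum_{j\le l}p_{kj}$.
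- A finite set of consumer types. Each has a probability, called its *mass*, and a menu of methods with their gains. Every method has a *captive* type of positive mass whose menu contains only that method.
- A *warm-up*, which assigns each type a method from its menu on each of the days $2-W-D,\dots,0$.

Each day, $V$ consumers with i.i.d. types arrive with one parcel each. On days $1,\dots,T$, an optimizer selects their methods, so $N=VT$. Delivery times are independent and are drawn after the day's decisions. A parcel created on day $u$ with delivery time $j$ is signed at the start of day $u+j$.

The estimate $\hat r_k(t)$ is the on-time fraction of the method-$k$ parcels signed on days $t-W+1,\dots,t$. Its value for an empty sample is immaterial. If consumer $i$ receives method $k_i$ on day $t_i$, the planned and actual rates are

$$
\hat R=\frac1N\sum_{i=1}^N\hat r_{k_i}(t_i),\qquad R=\frac1N\sum_{i=1}^N r_{k_i}.
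$$

We call $\hat R-R$ the *overstatement*. Limits are taken for a fixed instance, along any sequence with $V,T\to\infty$ and $\log T=o(V)$.

An optimizer is *undominated* if it never selects a method when another in the menu has at least the same gain and a strictly higher estimate. Over instances with menus of size at most $K$, define

$$
\overline B=\sup_{\text{instances}}\ \sup_{\text{optimizers}}\ \limsup\mathbb E[\hat R-R],
$$

$$
\underline B=\sup_{\text{instances}}\ \inf_{\text{undominated optimizers}}\ \liminf\mathbb E[\hat R-R].
$$

Then $\underline B\le\overline B\le1$.

### Bounding the Overstatement

Let $x_k(t)$ be the share of day-$t$ parcels sent by method $k$. At large volume, the estimate is close to the *fluid estimate*

$$
\bar r_k(t)=\frac{\sum_{j\le l}p_{kj}A_k(t-j)}{\sum_{j\le D}p_{kj}A_k(t-j)},
\qquad A_k(s)=\sum_{u=s-W+1}^{s}x_k(u).
\tag{1}
$$

This exceeds $r_k$ only if $A_k$ has recently grown, and the accumulated excess is governed by the growth of $\log A_k$. A method must rest for about $W$ days to empty its sample. On average, a consumer leaves at most $K-1$ available methods unused. These observations lead to the upper bound.

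### Constructing the Worst Case

For the lower bound, nearly all consumers rotate through $K$ identical methods. The difficulty is to make an undominated optimizer perform this rotation. The method in use has an inflated estimate, so the optimizer has no reason to leave it for a rested one.

We add two components of arbitrarily small mass. A *ring* of methods carries a self-sustaining wave of traffic, which makes one estimate collapse on one day per period. On that day, a *trigger* type switches to a rested main method. Its fast parcels make that method look almost perfect, and the main traffic follows.

## Results

### Worst-Case Overstatement

All logarithms are natural. Write

$$
\Delta=D-1,\qquad \lambda=\frac{(K-1)\Delta}{W},\qquad \Lambda=\log\Big(1+\frac1\lambda\Big).
$$

**Theorem 1.** *In the closed-loop model,*

$$
\frac{\lambda(1+\Lambda)}{4+6\lambda}\ \le\ \underline B\ \le\ \overline B\ \le\ \frac\lambda4\Big(1+\sqrt{13+\Lambda}\Big)^2 .
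$$

*Consequently, both quantities are within absolute constant factors of $\lambda\Lambda$. Both equal $(\frac14+o(1))\lambda\log(1/\lambda)$ as $\lambda\to0$, uniformly in the other parameters.*

Thus, to first order, following the estimates can be as harmful as deliberately manipulating them.

**Theorem 2.** *In the closed-loop model, $\underline B=1$ if $(K-2)D\ge W-1$. Otherwise, $\overline B<1$.*

Both lower bounds follow from the inequality $\underline B\ge\Phi(r)$ for $0<r\le1/2$, where

$$
b=\max\Big\{D,\Big\lceil\frac{W+\Delta}{K-1}\Big\rceil\Big\},\qquad
\Phi(r)=\frac{1-r}{b}\Big[D+r\Delta\log\frac{\min\{b,W+1\}}{D}\Big].
\tag{2}
$$

Table 2 reports the limit of this bound as $r\to0$.

**Table 2.** Lower Bounds for $W=30$, $l=10$, and $D=17$

| Methods per consumer | 2 | 3 | 4 |
|---|---|---|---|
| Lower bound on $\underline B$ | $17/46$ | $17/23$ | $1$ |

### Consequences for the Online Algorithm

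For single parcels and one target $\beta$, Algorithm 1 of Chen et al. works as follows. It selects a method that maximizes the gain plus $\mu(\hat r_k-\beta)$, where $\mu$ is the dual price. When decision $i$ is fixed, it sets

$$
\mu\leftarrow\max\{0,\mu+\eta s_i\},\qquad s_i=\beta-\hat r_{k_i}(t_i).
$$

Its *planned violation* is $(\sum_i s_i)^+$. Its *planned gap* is the offline optimal gain, computed with the same estimates, minus its own gain.

We assume that each update is applied within $d=O(V)$ further arrivals, that $\eta V\to0$, and that the initial price lies in $[0,1]$. The published step size $\eta=1/\sqrt{\bar dN}$ qualifies when $\bar d$ has order $V$, that is, when decisions stay open for a fixed amount of time. At price zero, ties are broken toward the higher estimate.

**Theorem 3.** *Let $0<r\le1/2$ and $\epsilon>0$. There are an instance with menus of size at most $K+1$ and a target $\beta\ge r+\Phi(r)-\epsilon$ with the following properties under the preceding assumptions.*

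*(a) A fixed assignment of types to methods has expected actual rate above $\beta$.*

*(b) With probability tending to one, Algorithm 1 has planned gap and planned violation at most $O(1/\eta)$, but $R\le r+\epsilon$.*

*(c) The bound on $R$ also holds if Algorithm 1 is given any target in $[0,\beta]$.*

If the initial price is one, part (b) needs no tie-breaking rule. With the published step size, $O(1/\eta)$ is the order $O(\sqrt{\bar dN})$ of Theorem A.2.

For $W=30$, $l=10$, $D=15$, and $K=4$, we have $b=D$ and $r+\Phi(r)=1$. Taking $r=\epsilon=0.004$ gives a target above 99% and an actual rate below 1%. By part (c), a manager who wants 50% cannot obtain it by raising the target to 99%.

### Sampling by Creation Date

The standard remedy for right truncation works in the closed loop. On day $t$, sample the parcels *created* on days $t-l-W+1,\dots,t-l$, and count those still unsigned as late. On the event $\mathcal E$ of Section A.1, these estimates equal $r_k+o(1)$ whatever the shares are. The overstatement then vanishes for every optimizer.

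## Conclusion

A guarantee on planned OTD rates need not carry over to actual deliveries, even with stationary inputs and arbitrarily large samples. When parcels are sampled by signing date, the worst-case difference has order $\lambda\log(1+1/\lambda)$, and it can approach one exactly when $(K-2)D\ge W-1$.

The extremal instances use very small masses and a chosen warm-up. Table 1 shows that a substantial error can also arise with three similar carriers and correct initial estimates. Our upper bounds cover single-parcel consumers; we do not treat consolidated groups with dependent delivery times.

## Appendix A. Proofs of the Bounds

We first reduce the random system to Formula (1) in Proposition A.1. Propositions A.2 and A.3 give the upper bounds, and Propositions A.4 and A.5 give the construction. We then combine them to prove the theorems.

### A.1. Fluid Reformulation

Let $\varepsilon=(\log T/V)^{1/4}$, which tends to zero. Let $\mathcal E$ be the event that the following hold on every day $t$, including the warm-up:

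- The share of each type is within $\varepsilon$ of its mass.
- For all $k$ and $j$, the share of that day's parcels with method $k$ and delivery time $j$ is within $\varepsilon$ of $p_{kj}x_k(t)$.

A *schedule* assigns each type a method from its menu on each day $t\in\mathbb Z$. Its fluid estimates are given by (1), with shares computed from the masses. A periodic schedule is *self-sustaining* if every assigned method has the strictly highest fluid estimate in its menu.

**Proposition A.1.** *(a) For every optimizer, $\Pr(\mathcal E)\to1$. On $\mathcal E$, we have $\hat r_k(t)=\bar r_k(t)+o(1)$ uniformly in $k$ and $t$.*

*(b) Suppose that gains are equal within each menu and that the warm-up follows a self-sustaining schedule. On $\mathcal E$, for large $V$, every undominated optimizer follows that schedule through day $T$.*

**Proof.** Apply Hoeffding's inequality to the types and, conditionally on each day's decisions, to that day's delivery times. A union bound gives

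$$
\Pr(\mathcal E^c)=O\big(Te^{-2\sqrt{V\log T}}\big)\to0 .
$$

On $\mathcal E$, the numerator and denominator of $\hat r_k(t)$, divided by $V$, are within $O(\varepsilon)$ of those in (1). The captive types keep the denominators bounded away from zero. This proves (a).

For (b), suppose that the schedule has been followed before day $t$. All earlier shares are then within $O(\varepsilon)$ of their scheduled values, and so are the day-$t$ estimates, with a constant independent of $t$. By periodicity, the strict comparisons in the schedule have a positive minimum margin. For large $V$ they are preserved, so the schedule is followed on day $t$. □

### A.2. Upper Bounds

We work on $\mathcal E$. Put $e_k(t)=\bar r_k(t)-r_k$, and let $q_k$ be the maximum of $x_k(t)$ over all days, including the warm-up. The overstatement is

$$
\frac1T\sum_{k}\sum_{t=1}^T x_k(t)e_k(t)+o(1).
$$

Each $q_k$ is at most the total mass of the types that can use $k$, plus $o(1)$. Therefore

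$$
\sum_k x_k(t)=1,\qquad \sum_k q_k\le K+o(1).
\tag{A.1}
$$

**Proposition A.2.** $\overline B\le\frac\lambda4(1+\sqrt{13+\Lambda})^2$.

**Proof.** Fix a method and omit its index. Divide its shares by $q$, so that $0\le x(t)\le1$. This does not change $e(t)$. Define

$$
c_j=\sum_{i\le j}p_i\big(\mathbf 1\{i\le l\}-r\big).
$$

This sequence rises from $c_0=0$ to $c_l=r(1-r)$ and then falls to $c_D=0$. Hence $0\le c_j\le1/4$. Summation by parts and the inequality $A(s)-A(s-1)\le x(s)$ give

$$
e(t)=\frac{\sum_{j=1}^{\Delta}c_j[A(t-j)-A(t-j-1)]}{\sum_{j}p_jA(t-j)}
\le\frac{\sum_{j=1}^{\Delta}x(t-j)}{4\min_{1\le j\le D}A(t-j)} .
\tag{A.2}
$$

Fix $\kappa\in(0,1)$. Split days $1,\dots,T$ into consecutive blocks, ending a block as soon as its sum of $1-x(t)$ reaches $(1-\kappa)W$. The last block may be incomplete.

Number the days of one block $1,\dots,n$. Let $C(s)=\sum_{u=1}^s x(u)$, with $C(s)=0$ for $s\le0$, and let $X=C(n)$. For $s<n$, we have $A(s)\ge C(s)$ if $s\le W$. If $W<s<n$, the stopping rule gives $A(s)\ge\kappa W$. Thus, for every day $t$ of the block,

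$$
\min_{1\le j\le D}A(t-j)\ge\min\{C(t-D),\kappa W\}.
\tag{A.3}
$$

The days with $C(t-D)<D$ form an initial segment of volume at most $2D$. Because $e\le1$ and $D\ge3$, they contribute at most $3\Delta$ to $\sum_t x(t)e(t)$. On the remaining days, (A.2) and (A.3) give

$$
x(t)e(t)\le\frac{\Delta\,x(t)}{4\kappa W}+\frac14\sum_{j=1}^{\Delta}\frac{x(t-j)}{C(t-D)} .
$$

For such a day and $u=t-j$, we have $C(u-1)\ge C(t-D)\ge\max\{D,C(u)-D\}$. Hence

$$
\frac{x(u)}{C(t-D)}\le\int_{C(u-1)}^{C(u)}\frac{dy}{\max\{D,y-D\}} .
$$

For fixed $j$, these intervals do not overlap and lie in $[D,X]$. The integrals therefore sum to at most $1+\log(1+X/\Delta)$. The whole block contributes at most

$$
\frac\Delta4\Big[13+\log\Big(1+\frac X\Delta\Big)\Big]+\frac{\Delta X}{4\kappa W}.
\tag{A.4}
$$

To undo the normalization, give each block of method $k$ weight $q_k$. The weighted sum of the values $X$ is $T$. By (A.1), the total weight $H$ satisfies

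$$
H\le\sum_kq_k+\frac{\sum_k\sum_t(q_k-x_k(t))}{(1-\kappa)W}
\le\frac{(K-1+o(1))\,T}{(1-\kappa)W}.
$$

Sum (A.4) and apply Jensen's inequality. Up to $o(1)$, the overstatement is at most

$$
\frac{\Delta H}{4T}\Big[13+\log\Big(1+\frac{T}{\Delta H}\Big)\Big]+\frac{\Delta}{4\kappa W}.
$$

This expression increases with $H$, and $\Delta/W\le\lambda$. It follows that

$$
\overline B\le\frac\lambda4\Big[\frac{13+\Lambda}{1-\kappa}+\frac1\kappa\Big].
$$

Choosing $\kappa=(1+\sqrt{13+\Lambda})^{-1}$ proves the claim. □

**Proposition A.3.** *If $(K-2)D<W-1$, then $\overline B<1$.*

**Proof.** Set

$$
\theta=\frac{KD}{W+2D-1}<1,\qquad \alpha=\frac{1-\theta}{2K},\qquad \xi=\frac{\alpha}{4DW}.
$$

Call day $t$ *critical* for method $k$ if $x_k(t)\ge\alpha q_k$ and $e_k(t)\ge1-\xi$. A method with a critical day has $r_k\le\xi$. It therefore has a delivery time $j>l$ with $p_{kj}\ge1/(2D)$.

No two of its critical days $u<t$ can satisfy $j\le t-u\le j+W-1$. Otherwise, the late mass in (1) on day $t$ would be at least $\alpha q_k/(2D)$. The on-time mass is at most $\xi Wq_k=\alpha q_k/(4D)$, so we would have $\bar r_k(t)\le1/3$, a contradiction.

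Group the critical days into maximal clusters whose successive gaps are less than $j$. Each cluster has diameter less than $j$. Indeed, its first day at distance at least $j$ from its start would be at distance at most $2j-2\le j+W-1$, which is forbidden.

A cluster thus contains $h\le j$ days. The next cluster starts at least $j+W$ days after its end, and hence at least $h+j+W-1$ days after its start. Because

$$
\frac{h}{h+j+W-1}\le\frac{D}{W+2D-1},
$$

each method has at most $TD/(W+2D-1)+D$ critical days.

By (A.1), critical days carry at most a fraction $\theta+o(1)$ of all parcels. Days with $x_k(t)<\alpha q_k$ carry at most $(1-\theta)/2+o(1)$. All other parcels have $e_k(t)<1-\xi$. Hence $\overline B\le1-\xi(1-\theta)/2$. □

### A.3. A Self-Sustaining Rotation

All gains in this section are equal. Asymptotic notation refers to a mass parameter $\delta\to0$, with the other parameters fixed. The resulting instance is fixed before $V$ and $T$ grow.

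The *odds* of a rate $r$ are $r/(1-r)$. By (1), the odds of a fluid estimate equal the true odds times the *multiplier*

$$
\rho(t)=\frac{\mathbb E[A(t-\tau)\mid\tau\le l]}{\mathbb E[A(t-\tau)\mid\tau>l]},
\tag{A.5}
$$

where $\tau$ is the delivery time of the method.

#### A.3.1. The Ring.

Let $n$ be even, with $L=nl\ge2W+4l$. A ring has $n$ methods, called nodes, indexed modulo $n$. Each node delivers in $l$ or $l+1$ days and has captive mass $\delta^2$. Even nodes have true odds $4W$. Odd nodes have true odds $4W/(1+\gamma)$, where $\gamma=1/(4W)$.

Ring type $a$ has mass $\delta$ and menu $\{a,a+1\}$. Schedule it on its odd node when

$$
(t-la)\bmod L\in[0,W+2l-1],
$$

and on its even node otherwise.

**Proposition A.4.** *For small $\delta$, the following hold even if node $0$ receives an arbitrary extra share in $[0,\delta^3]$ each day.*

*(a) Each ring type is scheduled on the node with the strictly higher fluid estimate.*

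*(b) The estimated odds of node $0$ are $O(\delta)$ on one day of each period, called its dip. On all other days, they are at least $4W/3-o(1)$ and at most $O(\delta^{-1})$.*

**Proof.** Let $m_v(s)$ count the pairs consisting of a ring type and a day in $[s-W+1,s]$ on which that type uses node $v$. This is an integer in $[0,2W]$, and

$$
\rho_v(t)=\frac{m_v(t-l)+W\delta+O(\delta^2)}{m_v(t-l-1)+W\delta+O(\delta^2)} .
\tag{A.6}
$$

If the two counts are equal, then $\rho_v(t)\to1$. If the upper count is larger, then $\rho_v(t)\ge1+1/(2W)-o(1)$. If it is smaller, the same bound holds for $1/\rho_v(t)$.

Let $y_a(t)$ indicate that type $a$ uses its odd node, and put $\sigma_a(t)=y_a(t-l)-y_a(t-l-W)$. Then

$$
m_v(t-l)-m_v(t-l-1)=\pm\big(\sigma_{v-1}(t)+\sigma_v(t)\big),
$$

with the plus sign for odd $v$ and the minus sign for even $v$. The comparison made by type $a$ therefore depends on three signals. In terms of $z=(t-la)\bmod L$, their nonzero values are as follows.

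| Signal | Equals $+1$ for $z$ in | Equals $-1$ for $z$ in |
|---|---|---|
| $\sigma_{a-1}$ | $[0,\,W-1]$ | $[W+2l,\,2W+2l-1]$ |
| $\sigma_a$ | $[l,\,W+l-1]$ | $[W+3l,\,2W+3l-1]$ |
| $\sigma_{a+1}$ | $[2l,\,W+2l-1]$ | $[W+4l,\,2W+4l-1]$ |

For $z\le W+2l-1$, no signal is negative and, because $l\le W$, at least one is positive. The ratio of the odd node's multiplier to the even node's is then at least $1+1/(2W)-o(1)>1+\gamma$. So the odd node has the higher estimate. For all other $z$, no signal is positive. The ratio is then at most $1+o(1)$, and the even node has the higher estimate. This proves (a).

Both ring types adjacent to node $0$ are away from it exactly on days $[0,W+l-1]$ modulo $L$. Thus $m_0(s)=0$ exactly for $s\in[W-1,W+l-1]$ modulo $L$. When $t\equiv W+l-1$, the upper count in (A.6) is zero and the lower count is positive, so $\rho_0(t)=O(\delta)$.

On any other day, either both counts are zero or the upper count is positive. The counts differ by at most two, so $\rho_0(t)\ge1/3-o(1)$. The bound $\rho_0(t)=O(\delta^{-1})$ is immediate from (A.6). □

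Shifting the schedule in time places the dip on any chosen day modulo $L$.

#### A.3.2. Main Methods and Triggers.

Take $b$ from (2), and put $P=Kb$. Then

$$
D\le b\le W+D-1,\qquad P\ge b+W+D-1 .
\tag{A.7}
$$

Fix $r\in(0,1/2]$ and $\nu\in(0,1)$. There are $K$ main methods, indexed $0,\dots,K-1$, each with captive mass $\delta^5$. Each delivers in $1$, $2$, or $D$ days with respective probabilities $r(1-\nu)$, $r\nu$, and $1-r$. Its true OTD rate is $r$, because $2\le l<D$.

The *age* of main method $k$ on day $t$ is $(t-kb)\bmod P$. The main type has all $K$ main methods in its menu. It is scheduled on the unique one with age in $[0,b-1]$.

Define the *trigger age*

$$
u^*=\begin{cases}P-1,&P\ge b+W+D,\\ P-D+1,&P=b+W+D-1.\end{cases}
$$

Let $L=2lP$, which is at least $2W+4l$. Each main method $k$ has age $u^*$ on $2l$ days modulo $L$. For each such method and day, add a separate ring with $n=2P$ nodes whose dip falls on that day. Also add a trigger type of mass $\delta^3$ whose menu consists of $k$ and node $0$ of that ring.

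Schedule this trigger type on $k$ during the dip and whenever $k$ has age in $[0,D-1]$. Schedule it on node $0$ otherwise.

The main type receives the remaining mass, which is $1-O(\delta)$. The next proof uses only that this mass is at least $1/2$.

**Proposition A.5.** *For small $\delta$, this schedule is self-sustaining. As $\delta\to0$ and then $\nu\to0$, the average fluid estimate of the main type's method tends to a value at least $r+\Phi(r)$.*

**Proof.** Proposition A.4 covers the ring types. We now compute the multiplier $\rho(s)$ of a main method at age $s$. At ages $b,\dots,P-1$, its only traffic is the captive stream and one trigger of mass $\delta^3$ at age $u^*$.

*Ages $0\le s<D$.* By (A.7), the denominator of (A.5) involves only ages in $[b,P+s-D]$ of the preceding cycle.

For $s=0$, this range excludes $u^*$, so the denominator is $W\delta^5$. The trigger shipped within the last $W$ days, so the numerator is at least $(1-\nu)\delta^3$.

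For $1\le s<D$, the denominator is $O(\delta^3)$. The numerator includes main traffic and is at least $(1-\nu)/2$. In both cases,

$$
\rho(s)=\Omega(\delta^{-2}).
\tag{A.8}
$$

*Ages $D\le s\le b+W+D-2$.* No main traffic from the preceding cycle remains in the sample. Let $F(s)$ be the number of integers in $[0,b-1]\cap[s-W+1,s]$. Then $F(s-D)\ge1$ and

$$
\rho(s)\to\frac{(1-\nu)F(s-1)+\nu F(s-2)}{F(s-D)}\le W .
\tag{A.9}
$$

*Ages $b+W+D-1\le s\le P-1$.* This range is nonempty only if $u^*=P-1$. The sample then contains only captive traffic, so $\rho(s)=1$.

We next check the trigger types. At ages below $D$, (A.8) and Proposition A.4(b) show that the main method has the higher estimate. At other ages its estimated odds are at most $W+o(1)$, so node $0$ has the higher estimate except at its dip.

At the dip, it suffices to show that $\rho(u^*)$ is bounded away from zero. If $u^*=P-1$, then $\rho(u^*)=1$. Otherwise $u^*=b+W$ and $F(u^*-2)=1$, so the limit in (A.9) is at least $\nu/W$.

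We now check the main type. Let its scheduled method have age $j\le b-1$. The other main methods have ages in $[j+b,P-1]$.

- If $j<D$, the scheduled method has the highest estimate by (A.8), because the other multipliers are bounded.
- If $j\ge D$, then (A.7) gives $F(j-D)=j-D+1<W$. Because $D\ge3$, we have $F(j-1)\ge F(j-2)>F(j-D)$. The scheduled method's limiting multiplier therefore exceeds one. The other methods have ages at least $b+D$, and $F$ is nonincreasing on $[b-1,\infty)$. Their limiting multipliers are thus at most one.

The schedule is therefore self-sustaining.

Finally, let $\delta\to0$ and then $\nu\to0$. At each of the $D$ ages below $D$, the estimate exceeds $r$ by $1-r$. At an age $j$ with $D\le j\le\min\{b-1,W\}$, it exceeds $r$ by

$$
\frac{rj}{rj+(1-r)(j-\Delta)}-r=\frac{r(1-r)\Delta}{j-(1-r)\Delta}\ge\frac{r(1-r)\Delta}{j}.
$$

At any remaining age below $b$, the excess is nonnegative. Bounding the harmonic sum below by $\log(\min\{b,W+1\}/D)$ and dividing by $b$ gives $\Phi(r)$. □

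### A.4. Proofs of the Theorems

**Proof of Theorems 1 and 2.** Use the schedule of Section A.3 as the warm-up. All menus have size at most $K$, and the types other than the main type have total mass $O(\delta)$. Propositions A.1 and A.5 therefore give $\underline B\ge\Phi(r)$.

If $(K-2)D\ge W-1$, then $b=D$ and $\Phi(r)=1-r$. Letting $r\to0$ gives $\underline B=1$. Together with Proposition A.3, this proves Theorem 2.

For Theorem 1, note that

$$
D\le\tfrac32\Delta,\qquad b\le\Delta\Big(\frac1\lambda+\frac32\Big),\qquad \min\{b,W+1\}\ge\max\Big\{D,\frac\Delta\lambda\Big\}.
$$

It follows that

$$
\Phi(1/2)\ge\frac{\lambda\,[2+\log\max\{1,2/(3\lambda)\}]}{4+6\lambda}\ge\frac{\lambda(1+\Lambda)}{4+6\lambda},
$$

where the last step uses $1+1/\lambda\le\frac52\max\{1,2/(3\lambda)\}$. Proposition A.2 supplies the upper bound.

For $\lambda\le1$, we have $\Lambda\ge\log2$, so both bounds have order $\lambda\Lambda$. For $\lambda\ge1$, we have $1/10\le\underline B\le\overline B\le1$ and $\log2\le\lambda\Lambda\le1$. As $\lambda\to0$, both bounds are asymptotic to $\lambda\Lambda/4$. □

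**Proof of Theorem 3.** Extend the instance of Section A.3 with an express method that takes one day and a slow method that takes $D$ days. Each has captive mass $\delta$. Their estimates are exactly $1$ and $0$, whatever their shares.

Give the main type gain $3$ from each main method, and add express to its menu with gain $0$. Add a *balancing* type of small mass $\zeta$ that can use express with gain $0$ or slow with gain $1$. The new masses are taken from the main type. The balancing type uses express in the warm-up.

Let $\bar p$ be the period average of the sum of mass times scheduled fluid estimate, taken over all types except the balancing type. Set $\beta=\bar p+\zeta/2$, so that $\beta\le1-\zeta/2$. By Proposition A.5, choosing $\zeta$, $\nu$, and then $\delta$ small gives $\beta\ge r+\Phi(r)-\epsilon$. Sending the main and balancing types by express gives an expected actual rate of $1-O(\delta)>\beta$. This proves (a).

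Work on $\mathcal E$, and let $\mu_i$ be the price used for consumer $i$. While prices are at most $2$, the main type never selects express. The induction of Proposition A.1(b) then shows that all types except the balancing type follow the schedule.

The balancing type uses express when $\mu_i>1$ and slow when $\mu_i<1$. Over $L$ full days, $\sum_i s_i$ equals $(-\zeta/2+o(1))LV$ if it always uses express, and $(\zeta/2+o(1))LV$ if it always uses slow. Since $|s_i|\le1$, every run of consecutive consumers satisfies

$$
\begin{aligned}
\textstyle\sum_i s_i&\le(L+2)V&&\text{if all its prices lie in }(1,2],\\
\textstyle\sum_i s_i&\ge-(L+2)V&&\text{if all its prices lie in }[0,1),
\end{aligned}
\tag{A.10}
$$

provided that all earlier prices were at most $2$.

We show by induction that this proviso always holds. Suppose that $\mu_i>1$, and let $i_0<i$ be the last index with $\mu_{i_0}\le1$. At most $d+1$ updates occur between consecutive decisions. Hence $\mu_{i_0+1}\le1+\eta(d+1)$, and the projection at zero is inactive between decisions $i_0+1$ and $i$.

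The updates in that interval are those of consumers $i_0+1,\dots,i-1$, with at most $d$ additions and $d$ omissions. By (A.10),

$$
\mu_i\le1+\eta\,[3d+1+(L+2)V]=1+O(\eta V)<2 .
$$

This closes the induction. The main type therefore always uses a method with true rate $r$, and

$$
R\le r+\zeta+O(\delta)+o(1)\le r+\epsilon .
$$

Lowering the target only decreases each $s_i$, so the same argument proves (c).

It remains to bound the planned quantities. The projection can only raise the price, so summing the updates gives $\sum_{i=1}^N s_i\le2/\eta+O(V)=O(1/\eta)$. This bounds the planned violation.

Let $i_1$ be the first index with $\mu_{i_1}\ge1$, or $N+1$ if there is none. By (A.10), $\sum_{i<i_1}s_i\ge-O(V)$. From $i_1$ onward, the preceding argument with the second line of (A.10) gives $\mu_i\ge1-O(\eta V)$. In particular, a price that starts at one stays positive, and no tie-breaking rule is needed. The projection is inactive from $i_1$ onward, so $|\sum_{i\ge i_1}s_i|=O(V)$.

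Every selected method maximizes gain plus estimate over its menu. Weak duality with multiplier one therefore bounds the planned gap by $-\sum_i s_i\le O(V)$, and $V=o(1/\eta)$. This proves (b). □

### A.5. Verification of Table 1

Give A, B, and C true odds $1/(1+\gamma)$, $1$, and $1+\gamma$, where $0<\gamma<1/120$. Give each method captive mass $\delta$, and split the remaining mass equally between the two types.

The multiplier of each method is $A_k(t-7)/A_k(t-17)$. A switch on day $u$ contributes to $A_k(t-7)-A_k(t-17)$ exactly on days $u+7,\dots,u+45$. Its contribution is positive for the receiving method and negative for the other.

The switches on days 1, 8, 54, and 61 thus affect days 8–46, 15–53, 61–99, and 68–106, respectively. In units of one type's mass, the window sums of B are integers in $[0,60]$ plus $O(\delta)$. Consequently:

- On days 8–53, the multiplier of B is at least $1+1/60-o(1)$, and those of A and C are at most one.
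- On days 61–106, the reciprocals of the multipliers satisfy the same bounds.
- On all other days, every multiplier equals one.

The schedule is therefore self-sustaining for small $\delta$. Its warm-up, days $-45,\dots,0$, corresponds to days 61–106, on which the assignments are constant.

Now let $\delta\to0$. In each half of the cycle, each type spends 30 consecutive days, indexed $i=1,\dots,30$, on a method whose limiting multiplier is at least $i/(i-10)^+$. This value is read as infinity for $i\le10$. In the first half, these are days 8–37 for both types, and the limiting multiplier of B is

$$
\frac{i+(i-7)^+}{(i-10)^++(i-17)^+}\ge\frac{i}{(i-10)^+}.
$$

In the second half, they are days 61–90 for type 2 and days 68–97 for type 1, and equality holds. Neither type ever uses a method whose multiplier is below one. As $\gamma\to0$, the average overstatement is therefore at least

$$
\frac1{53}\Big(5+\sum_{i=11}^{30}\frac{5}{2i-10}\Big)>0.166 .
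$$

Proposition A.1 transfers this calculation to the random system. □
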